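# The Query Complexity of Solving Discounted Zero-Sum Markov Games with Pure Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many simulator queries are needed to solve a two-player zero-sum Markov game exactly when its equilibrium is pure and strict. Consider a $\gamma$-discounted game with $S$ states and action sets of sizes $A$ and $B$, where a query reveals the reward and transition vector of one state and joint action. The equilibrium can be verified with $S(A+B)$ queries. We show that finding it is polynomially harder.

We give a model-based algorithm, Lazy-VI-Game, that finds the equilibrium with $\widetilde O\big(S^{3/2}(A+B)/\sqrt{1-\gamma}\big)$ queries, however small the action gaps are. When $\gamma\ge0.99$ and $A,B\ge S$, every randomized algorithm needs $\widetilde\Omega(S^{3/2}(A+B))$ queries. In this regime, for fixed $\gamma$, computing the value function to any accuracy $\varepsilon\le S^{-2}$ takes $\widetilde\Theta\big(S(A+B)\min\{\sqrt S,\log(1/\varepsilon)\}\big)$ queries. In contrast, $\widetilde O(S(A+B))$ queries suffice for every fixed $\gamma<1/2$.

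**Keywords:** zero-sum Markov games, query complexity, strict saddle points, unilateral coverage, curse of multiple agents

## 1 Introduction

Competitive multi-agent reinforcement learning is commonly modeled by zero-sum Markov games (Shapley, 1953). A game with $S$ states and action sets of sizes $A$ and $B$ has $SAB$ entries, each consisting of a reward and a transition vector. When entries come from an expensive simulator, the product $AB$ is a serious obstacle, known as the curse of multiple agents. Several algorithms replace $AB$ by $A+B$ (Bai et al., 2020; Li et al., 2022). Their cost grows polynomially in the inverse accuracy, so they do not address exact or high-precision solutions.

Offline learning suggests that precision need not be expensive. Cui and Du (2022) showed that a dataset only has to cover the unilateral deviations from an equilibrium. Yan et al. (2022) obtained the optimal dependence on $A+B$ under this condition. They run two decoupled conservative Bellman iterations, and analyze each by holding one player at equilibrium while the other deviates deterministically. For a pure equilibrium, these deviations involve fewer than $S(A+B)$ entries, and exact knowledge of those entries certifies the equilibrium.

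**The cost of acquiring unilateral coverage.** Offline theory assumes that the right entries have been supplied. A learner with a simulator must locate them. With one state, this is the classical strict saddle point problem, which takes $O(A+B)$ queries (Bienstock et al., 1991; Dallant et al., 2024b). Backward induction extends this bound to each state and step of a finite-horizon game. In both cases, finding a certificate costs no more than checking one, up to a constant.

Discounted games offer no such order of computation. The relevant entries of a state depend on the values of the other states, and the dependence is circular. To our knowledge, nothing was known about their exact query complexity beyond the trivial bounds $\Omega(S(A+B))$ and $SAB$. Zhang and Sandholm (2020) asked, for game trees, how efficiently small equilibrium certificates can be found. We answer this question for discounted games with strict pure equilibria.

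**An overview of main results.** For every fixed $\gamma\in[0.99,1)$ and $A,B\ge S$, the query complexity is
$$\widetilde\Theta\big(S^{3/2}(A+B)\big).$$
Thus the product $AB$ can be avoided at zero error, but locating the certificate costs a factor of $\sqrt S$ more than reading it. We also obtain matching bounds at intermediate accuracies, and show that the extra factor disappears when $\gamma<1/2$. Our results concern queries only; the algorithm may take exponential time.

**Notation.** Let $[n]=\{1,\dots,n\}$, $H=1/(1-\gamma)$ and $\iota=\log(2SABH)$. Vector inequalities hold entrywise, and $\|\cdot\|$ is the maximum norm. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\iota$. They never hide dependence on the accuracy or on action gaps. We set $\log(1/0)=\infty$.

## 2 Problem formulation

### 2.1 Preliminaries

**Zero-sum Markov games.** A game has states $[S]$, actions $[A]$ for the max-player, actions $[B]$ for the min-player, and discount factor $\gamma\in(0,1)$. The joint action $(a,b)$ in state $s$ gives reward $r(s,a,b)\in[-1,1]$ and next-state distribution $P_{s,a,b}$. For $V\in\mathbb R^S$, write
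$$Q_V(s,a,b)=r(s,a,b)+\gamma P_{s,a,b}V.$$

**Value and Nash equilibrium.** There is a unique vector $V^\star$ such that $V^\star(s)$ is the value of the matrix game $Q_{V^\star}(s,\cdot,\cdot)$ for every $s$ (Shapley, 1953). Put $Q^\star=Q_{V^\star}$. A stationary policy pair is a Nash equilibrium from every initial state if and only if it plays an equilibrium of each matrix $Q^\star(s,\cdot,\cdot)$.

**Assumption 1 (Pure equilibrium).** For each $s$ there are actions $a_s^\star,b_s^\star$ such that
$$Q^\star(s,a,b_s^\star)\le V^\star(s)\le Q^\star(s,a_s^\star,b)\qquad\text{for all }a,b. \tag{1}$$

The equilibrium is *strict* if these inequalities are strict for $a\ne a_s^\star$ and $b\ne b_s^\star$. It is then unique. No lower bound on the gaps in (1) is assumed, and $Q_V(s,\cdot,\cdot)$ need not have a saddle point when $V\ne V^\star$.

### 2.2 Simulator access

A query $(s,a,b)$ returns $r(s,a,b)$ and $P_{s,a,b}$. It therefore reveals $Q_V(s,a,b)$ for all $V$. To *read row $a$* of state $s$ is to query $(s,a,b)$ for every $b$, and columns are read similarly.

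The learner may choose queries adaptively and at random. It must return either a vector $\widehat V$ with $\|\widehat V-V^\star\|\le\varepsilon$, where $\varepsilon=0$ is allowed, or the equilibrium itself.

## 3 Algorithm and main theory

### 3.1 Algorithm design

The algorithm maintains an estimate $\widehat V$ and a radius $R\ge\|\widehat V-V^\star\|$. Each phase halves $R$ while querying as few states as possible.

**Decoupled Bellman operators.** Each state has sets $\mathcal A_s,\mathcal B_s$ of surviving actions. It also has *probe sets* $I_s,J_s$, obtained by $\lceil\log_2(2AB)\rceil$ independent uniform draws from $\mathcal A_s$ and $\mathcal B_s$, respectively. The corresponding rows and columns are read in full when drawn. Define
$$\mathcal T^-V(s)=\min_{b\in[B]}\max_{a\in I_s}Q_V(s,a,b),\qquad \mathcal T^+V(s)=\max_{a\in[A]}\min_{b\in J_s}Q_V(s,a,b).$$
These operators are contractions, and their fixed points $V^-$ and $V^+$ bracket $V^\star$. They play the role of the two conservative operators of Yan et al. (2022).

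Given a tolerance $\tau$, call $V$ *admissible* if
$$\|V-\widehat V\|\le R\qquad\text{and}\qquad\mathcal T^-V\le V\le\mathcal T^+V.$$
The *unresolved states* of $V$ are
$$F(V)=\{s:\mathcal T^+V(s)-\mathcal T^-V(s)>\tau\}.$$
Both notions can be evaluated without new queries.

**Lazy backups.** The routine $\mathsf{Saddle}(s,V)$ works on the matrix $W=Q_V(s,\cdot,\cdot)$, starting with empty sets $I',J'$. A pair $(a',b')$ is *open* if
$$\min_{b\in J'}W(a',b)>\max_{a\in I'}W(a,b').$$
Initially all pairs are open. While an open pair exists, the routine draws one uniformly, reads its row and column, and adds them to $I',J'$. It then returns $\max_a\min_{b\in J'}W(a,b)$.

For admissible $V$, the *lazy backup* $\mathcal L(V)$ equals $\mathsf{Saddle}(s,V)$ at $s\in F(V)$ and equals $V(s)$ elsewhere.

**Searching among vectors with few unresolved states.** Set $\tau=R/(24H^3)$ and $\eta=H\tau$. The routine $\mathsf{Search}(c)$ chooses a maximal set $\mathcal N$ of admissible vectors that satisfy $|F(V)|\le c$ and have pairwise distances greater than $\eta$. A *candidate* consists of a vector $V\in\mathcal N$ and an action pair $(a_s,b_s)$ for each $s\in F(V)$. The routine repeats the following steps, and fails if no candidates remain.

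1. Draw a remaining candidate $(V,a,b)$ uniformly and compute $\mathcal L(V)$.
2. If $\|\mathcal L(V)-V\|\le11H\eta$, return $V$.
3. Read row $a_s$ and column $b_s$ for every $s\in F(V)$.
4. Delete every candidate $(V',a',b')$ such that $\|V-V'\|\le4H\eta$, or such that some $s\in F(V)\cap F(V')$ satisfies
$$Q_{V'}(s,a'_s,b_s)<V'(s)-2\eta\quad\text{or}\quad Q_{V'}(s,a_s,b'_s)>V'(s)+2\eta. \tag{2}$$

Each entry in (2) is a unilateral deviation from both candidates. This is why the data gathered for one candidate can eliminate many others.

---

**Algorithm 1: Lazy-VI-Game**

**Initialization:** set $\widehat V=0$, $R=H$, $\mathcal A_s=[A]$ and $\mathcal B_s=[B]$. Draw all probe sets.

**Repeat** the following phase.

1. *Bracket.* Compute $V^\pm$. If $\|V^+-V^-\|<R$, set $\widehat V=V^-$ and $R=\|V^+-V^-\|$. If $R\le\varepsilon$, **output** $\widehat V$.
2. *Localize.* Run $\mathsf{Search}(c)$ for the powers of two $c=1,2,4,\dots$ not exceeding $\sqrt{SH}$, and set $\widehat V$ to the first vector returned. If all calls fail, apply the update $\widehat V\leftarrow(\mathsf{Saddle}(s,\widehat V))_{s\in[S]}$ a total of $\lceil H\rceil$ times. Set $R\leftarrow R/2$.
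3. *Refresh.* For each state $s$:
   - If $\mathcal T^+\widehat V(s)>\widehat V(s)+4R$, read a row $a$ attaining $\mathcal T^+\widehat V(s)$. Remove from $\mathcal B_s$ all $b$ with $Q_{\widehat V}(s,a,b)>\widehat V(s)+2R$, and redraw $J_s$.
   - If $\mathcal T^-\widehat V(s)<\widehat V(s)-4R$, read a column $b$ attaining $\mathcal T^-\widehat V(s)$. Remove from $\mathcal A_s$ all $a$ with $Q_{\widehat V}(s,a,b)<\widehat V(s)-2R$, and redraw $I_s$.

---

### 3.2 Theoretical guarantees

The upper bound is proved in Appendix B.

**Theorem 1.** *Suppose Assumption 1 holds and $\varepsilon\in[0,1]$. Algorithm 1 terminates almost surely, and its output always satisfies $\|\widehat V-V^\star\|\le\varepsilon$. Its expected number of queries is at most*
$$C\,S(A+B)\min\left\{\sqrt{\frac S{1-\gamma}},\ \frac{\log(2/\varepsilon)}{1-\gamma}\right\}\iota^4$$
*for a universal constant $C$. If $\gamma<1/2$, a variant computes $V^\star$ exactly with at most $C_\gamma S(A+B)\iota^2$ expected queries, where $C_\gamma$ depends only on $\gamma$. If the equilibrium is strict, it can be recovered from $V^\star$ with $O(S(A+B))$ further expected queries.*

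**Remark 1.** The exponent $3/2$ comes from a balance between two methods. If $V^\star$ has $c$ unresolved states, a phase reads $\widetilde O(\min\{c^2,SH\})$ rows and columns. These values of $c$ sum to $\widetilde O(S)$ over the whole run. The worst case is therefore $c\approx\sqrt{SH}$.

**Remark 2.** The value guarantee extends to games in which every $Q^\star(s,\cdot,\cdot)$ has an equilibrium with supports of size at most $k\le\min\{A,B\}$. Following Maiti et al. (2023), treat $k$-subsets as actions and values of submatrices as entries. The proof uses only (1) and inequality (3) below, and both remain true. Reading a row or column now costs at most $k(A+B)$, and $\iota$ grows by at most a factor of $k$. The bound thus grows by at most $k^5$.

The dependence on $S$ cannot be improved, as shown in Appendix D.

**Theorem 2.** *There are universal constants $c_0,S_0>0$ with the following property. Let $\gamma\in[0.99,1)$, $A,B\ge S\ge S_0$ and $\varepsilon\in[0,S^{-2}]$. Suppose an algorithm returns an $\varepsilon$-accurate value function with probability at least $2/3$ on every game with a strict pure equilibrium. Then, on some such game, its expected number of queries is at least*
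$$\frac{c_0\,S(A+B)}{\log^2S}\min\left\{\sqrt S,\ \log\frac1\varepsilon\right\}.$$
*The bound with $\varepsilon=0$ also holds for finding the equilibrium.*

**Remark 3.** The hard game encodes up to $\widetilde\Theta(\sqrt S)$ search problems at geometrically decreasing reward scales. Each requires inspecting $\widetilde\Omega(S)$ rows, yet determines the values of only $\widetilde O(\sqrt S)$ states. The remaining states can be reused at the next scale.

These results compare with what was previously available as follows.

- The $\log(1/\varepsilon)$ branch of Theorem 1 follows from value iteration and known matrix routines. The new part of the upper bound is that the cost stops growing with the precision. It improves on $SAB$ once $\min\{A,B\}$ exceeds $\sqrt{SH}$ by logarithmic factors.
- Theorem 2 exceeds the certificate size by a factor of $\widetilde\Omega(\sqrt S)$. For fixed $\gamma\ge0.99$, it shows that value iteration is nearly query-optimal until $\log(1/\varepsilon)$ reaches $\sqrt S$.
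- A transition sample can be generated from an exact query. Theorem 2 therefore also applies to sampling simulators.

## 4 Related works

**Unilateral coverage.** Cui and Du (2022) introduced unilateral concentrability, and Yan et al. (2022) proved the optimal offline rate under its clipped form. Our decoupled operators and our tests against deterministic deviations have analogues in the latter work. Zhang and Sandholm (2020) use pessimistic completions of partially explored game trees as certificates. They prove that small certificates can be exponentially hard to find in general.

**Saddle points of matrices.** Bienstock et al. (1991) found strict saddle points with linearly many queries. Dallant et al. (2024a,b) and Dallant (2026) reduced the running time to linear. The output of $\mathsf{Saddle}$ serves the same purpose as the pseudo-saddlepoint of Dallant et al. (2024a). Maiti et al. (2023) find all equilibria of an $n\times n$ matrix with $\widetilde O(nk^5)$ queries, where $k$ bounds the number of optimal actions of each player. Our refresh step follows their use of sampled rows and columns.

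**Techniques.** The routine $\mathsf{Search}$ is a halving algorithm (Littlestone, 1988), with a pairwise argument in the spirit of Angluin and Dohrn (2017). Charging reward scales to eliminated actions resembles the analyses of Ye (2011) and Hansen et al. (2013), where the whole model is known. The lower bound adapts the pointers of Göös et al. (2015) and the cheat sheets of Aaronson et al. (2016). The main difficulty here is to realize them within a monotone contraction while reusing states across scales.

## 5 Discussion

For fixed $\gamma\ge0.99$ and large action sets, we have determined the query complexity of strict pure equilibria up to logarithmic factors. It scales as $S^{3/2}$, whereas it is nearly linear in $S$ for $\gamma<1/2$.

Several questions remain. We do not know where in $[1/2,0.99]$ the exponent changes, or whether the factor $1/\sqrt{1-\gamma}$ is necessary. Our lower bound does not cover $\min\{A,B\}<S$. It would also be useful to attain Theorem 1 in polynomial time.

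## A Additional notation

For the current probe sets, define the *defects*
$$\delta^+=\mathcal T^+V^\star-V^\star,\qquad\delta^-=V^\star-\mathcal T^-V^\star.$$
The number $\delta^+(s)$ changes only when $J_s$ is redrawn, and $\delta^-(s)$ only when $I_s$ is redrawn. Let $c_t=|F(V^\star)|$ at the start of the localization step of phase $t$. We write $\operatorname{avg}$ for a uniform average.

## B Proof of Theorem 1

We first establish properties of the operators, then bound the cost of a phase in terms of $c_t$, and finally bound $\sum_tc_t$. The lemmas are proved in Appendix C.

### B.1 Preliminary facts

First, for all $V,V'$,
$$Q_V(s,a,b)-Q_{V'}(s,a,b)\le\gamma\max_{s'}\big(V(s')-V'(s')\big). \tag{3}$$
Maxima and minima preserve this inequality. Hence $\mathcal T^\pm$ are monotone $\gamma$-contractions.

Second, consider a relation on $N$ items such that, for all $x,y$ including $x=y$, either $x$ beats $y$ or $y$ beats $x$. Repeatedly draw a remaining item uniformly and delete at least the items it beats. Then
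$$\mathbb E[\text{number of rounds}]\le\log_2(N+1). \tag{4}$$
Indeed, among $n$ items there are at least $n(n+1)/2$ ordered beating pairs. The number $n'$ left after a round therefore satisfies $\mathbb E[n'+1]\le(n+1)/2$. Induction and Jensen's inequality give (4).

### B.2 Step 1: properties of the operators

**Lemma 1.** *We have $\delta^\pm\ge0$, $V^-\le V^\star\le V^+$ and $\|V^+-V^-\|\le2H\|\delta^++\delta^-\|$. Moreover, if $V,V'$ are admissible and $V(s)-V'(s)=\|V-V'\|>H\tau$, then $s\in F(V)\cap F(V')$.*

The last statement says that two distant admissible vectors always share an unresolved state.

**Lemma 2.** *$\mathsf{Saddle}(s,V)$ makes $O((A+B)\iota)$ expected queries. Its output is within $\gamma\|V-V^\star\|$ of $V^\star(s)$. For admissible $V$,*
$$\|\mathcal L(V)-V^\star\|\le\gamma\|V-V^\star\|+\tau.$$

### B.3 Step 2: the cost of one phase

**Lemma 3.** *Suppose $\|\widehat V-V^\star\|\le R$. Then $\mathsf{Search}(c)$ makes $O(c^2(A+B)\iota^2)$ expected queries. Any vector it returns is within $R/2$ of $V^\star$, and it cannot fail if $c\ge|F(V^\star)|$.*

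Initially $\|V^\star\|\le H$. Lemmas 1–3 and the inequality $\gamma^H\le1/2$ show that $\|\widehat V-V^\star\|\le R$ holds throughout. This proves correctness.

Condition on the history before phase $t$. If some power of two lies in $[c_t,\sqrt{SH}]$, localization ends with some $c<2c_t$. Otherwise $c_t>\sqrt{SH}/2$, and all searches and sweeps together cost $O(SH(A+B)\iota^2)$. In either case, the expected cost of localization is
$$O\big(\min\{c_t^2,SH\}(A+B)\iota^2\big)\le O\big(c_t\sqrt{SH}\,(A+B)\iota^2\big). \tag{5}$$

### B.4 Step 3: summing over phases

**Lemma 4.** *The expected number of probe sets drawn during the entire run is $O(S\iota)$. A refresh step redraws $J_s$ whenever $\delta^+(s)>6R$, and redraws $I_s$ whenever $\delta^-(s)>6R$.*

Suppose $s$ is counted by $c_t$, and let $R_t$ be the radius at that time. One of the two defects at $s$ exceeds $R_t/(48H^3)$. Charge one unit to the corresponding probe set.

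The defect stays fixed while this set is in use, and the radius at least halves in every phase. By Lemma 4, the set is replaced within $\lceil\log_2(288H^3)\rceil$ phases of its first charge. Consequently,
$$\mathbb E\sum_tc_t=O(S\iota^2). \tag{6}$$

Whenever localization is reached, $0<R\le\|V^+-V^-\|$. Lemma 1 gives $\|\delta^++\delta^-\|\ge R/(2H)>\tau$, so $c_t\ge1$. Thus (6) implies almost sure termination, even for $\varepsilon=0$.

By (5) and (6), localization costs $O(S\sqrt{SH}(A+B)\iota^4)$ in total. It also runs at most $\lceil\log_2(H/\varepsilon)\rceil$ times, at expected cost $O(SH(A+B)\iota^2)$ each. Initialization and refreshes cost $O(S(A+B)\iota^2)$ by Lemma 4. This proves the main bound.

**Small discount factors.** For $\gamma<1/2$, replace localization by the following step. Set $\tau=(1-2\gamma)R/4$, and choose an admissible $V$ minimizing $|F(V)|$. Then set $\widehat V=\mathcal L(V)$ and $R\leftarrow(\gamma+\frac12)R$.

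Since $V^\star$ is admissible, $\|V-V^\star\|\le2R$ and $|F(V)|\le c_t$. By Lemma 2, the new error is at most $2\gamma R+\tau\le(\gamma+\frac12)R$, and the expected cost is $O(c_t(A+B)\iota)$. The number of charges per probe set now depends only on $\gamma$. Also $\tau<R/(2H)$, so again $c_t\ge1$. The claimed bound follows.

**Recovering the equilibrium.** Once $V^\star$ is known, each query reveals an entry of $Q^\star$. A strict saddle point of an $A\times B$ matrix can be found with $O(A+B)$ expected entry queries (Dallant et al., 2024b). Applying this result at each state completes the proof. ∎

## C Auxiliary lemmas for Theorem 1

### C.1 Proof of Lemma 1

Choosing $a=a_s^\star$ in $\mathcal T^+$ and $b=b_s^\star$ in $\mathcal T^-$ gives $\delta^\pm\ge0$ by (1). Monotonicity gives $V^-\le V^\star\le V^+$. Contraction gives $\|V^\pm-V^\star\|\le H\|\delta^\pm\|$, and hence the norm bound.

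For the last claim, put $D=\|V-V'\|$. By (3) and admissibility,
$$\mathcal T^+V'(s)\ge V(s)-\gamma D=V'(s)+D/H\ge\mathcal T^-V'(s)+D/H,$$
$$\mathcal T^-V(s)\le V'(s)+\gamma D=V(s)-D/H\le\mathcal T^+V(s)-D/H.$$
Since $D/H>\tau$, the state $s$ is unresolved for both vectors. ∎

### C.2 Proof of Lemma 2

Say that $(a,b)$ beats $(a',b')$ if $W(a',b)\le W(a,b')$. Drawing a pair closes every pair it beats, and closed pairs stay closed. The query bound follows from (4).

At termination, the output $w$ satisfies
$$\min_bW(a_s^\star,b)\le w\le\min_b\max_{a\in I'}W(a,b)\le\max_aW(a,b_s^\star).$$
The middle inequality holds because no pair is open. Now (1) and (3) give the error bound.

It remains to treat $s\notin F(V)$. For such a state,
$$V^\star(s)\le\mathcal T^+V^\star(s)\le\mathcal T^+V(s)+\gamma\|V-V^\star\|\le V(s)+\tau+\gamma\|V-V^\star\|.$$
The reverse bound follows in the same way from $\mathcal T^-$. ∎

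### C.3 Proof of Lemma 3

**Correctness.** For a drawn vector $V$, let $D=\|V-V^\star\|$ and $e=\|\mathcal L(V)-V\|$. Lemma 2 gives
$$D\le H(e+\tau),\qquad e\le2D+\tau.$$
If $V$ is returned, then $D\le12H^2\eta=R/2$. Otherwise $D>5H\eta$.

Suppose $c\ge|F(V^\star)|$. By maximality of $\mathcal N$, some $V^\circ\in\mathcal N$ is within $\eta$ of $V^\star$. Equip it with the pairs $(a_s^\star,b_s^\star)$. By (1) and (3), this candidate never meets the deletion condition (2). It is also farther than $4H\eta$ from every drawn vector that is not returned. It is therefore never deleted, and the search cannot fail.

**Number of candidates.** There are at most $(S+1)^c$ possible sets $F(V)$. By Lemma 1, two members of $\mathcal N$ with the same set differ by more than $\eta$ on one of its coordinates. Each coordinate ranges over an interval of length $2R=48H^2\eta$. So at most $(49H^2)^c$ members share a set, and there are at most $(98H^2SAB)^c$ candidates.

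**Number of rounds.** Say that one candidate beats another if it would delete it in step 4. Candidates within distance $4H\eta$ beat each other.

For any other two, order them so that $V(s)-V'(s)=\|V-V'\|=:D'>4H\eta$ at some $s$. Lemma 1 gives $s\in F(V)\cap F(V')$. If neither beats the other, then
$$Q_V(s,a_s,b'_s)\ge V(s)-2\eta,\qquad Q_{V'}(s,a_s,b'_s)\le V'(s)+2\eta.$$
Subtracting and using (3) gives $\gamma D'\ge D'-4\eta$, a contradiction.

By (4), there are $O(c\iota)$ rounds in expectation. Each has conditional expected cost $O(c(A+B)\iota)$. ∎

### C.4 Proof of Lemma 4

We treat columns; rows are symmetric. Since $\mathcal T^+\widehat V(s)-\widehat V(s)\ge\delta^+(s)-2R$, a defect above $6R$ triggers a refresh. The column $b_s^\star$ is never removed, because $Q_{\widehat V}(s,a,b_s^\star)\le\widehat V(s)+2R$ for all $a$.

Call $J_s$ *good* if, for every $a\in[A]$, at least half of the columns $b\in\mathcal B_s$ satisfy
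$$Q^\star(s,a,b)\ge\min_{b'\in J_s}Q^\star(s,a,b').$$
For fixed $a$, this holds whenever $J_s$ contains one of the $\lceil|\mathcal B_s|/2\rceil$ lowest surviving entries of that row. The matrix $Q^\star(s,\cdot,\cdot)$ does not depend on the run. A union bound over $a$ therefore shows that each new probe set is good with conditional probability at least $1/2$.

When a good set is replaced, the selected row $a$ satisfies
$$Q_{\widehat V}(s,a,b)\ge\mathcal T^+\widehat V(s)-2R>\widehat V(s)+2R$$
for at least half of $\mathcal B_s$. These columns are removed. Hence at most $1+\log_2B$ good sets are ever drawn at $s$, and the expected number of draws is at most twice that. ∎

## D Proof of Theorem 2

Exchanging the players if necessary, assume $B\ge A$. The construction has an absorbing state of value zero, called the *sink*. It suffices to treat $\gamma=0.99$. For larger $\gamma$, redirect a fraction $1-0.99/\gamma$ of every transition to the sink, which leaves $Q^\star$ unchanged. Throughout, $S$ is sufficiently large.

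We construct a game with $L$ levels and show that each level requires its own queries.

### D.1 Constructing a family of hard instances

Let $d=2\lceil100\ln(m+1)\rceil$, where $m$ is the largest integer with $4m^2d\le S$. Then $m^2=\Theta(S/\log S)$. Set
$$L=\min\{\lfloor m/4\rfloor,\ \lfloor\log_S(1/\varepsilon)\rfloor-1\},\qquad\sigma_\ell=S^{-\ell}\ \ (\ell\le L),\qquad\sigma_{L+1}=0.$$

Fix sets $C_0,\dots,C_m\subset[d]$ of size $d/2$ such that
$$|C_t\setminus C_{t'}|\ge0.4\cdot d/2\qquad(t\ne t'). \tag{7}$$
To obtain them, split $[d]$ into pairs and let each set choose one element of every pair at random. By Hoeffding's inequality, (7) fails for given $t,t'$ with probability at most $e^{-d/100}\le(m+1)^{-2}$. A union bound proves existence.

**The hidden parameter.** There are $m$ *blocks*, and block $i$ contains the *cells* $(i,t)$, $t\in[m]$. For each level $\ell\in[L]$, the parameter $\theta$ specifies:

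- a set $E_\ell$ of two *elected* blocks, with $E_1,\dots,E_L$ disjoint;
- an index $t_{\ell,i}\in[m]$ for each block $i$, with $t_{1,i},\dots,t_{L,i}$ distinct;
- columns $\beta_{\ell,i}$ and $\beta_{\ell,i,j}$ in $\{2,\dots,B\}$, for $i\in[m]$ and $j\in[d]$.

Let $\rho(i)$ be the level at which block $i$ is elected, or $L+1$ if there is none. Put $p_{\ell,i}=0$ if $i\in E_\ell$, and $p_{\ell,i}=t_{\ell,i}$ otherwise.

Each cell has exactly one *status*. Cell $(i,t)$ *vetoes at level $\ell$* if $t=t_{\ell,i}$ and $\ell<\rho(i)$. If there is no such $\ell$, it is *elected at level $\rho(i)$*.

**States and their intended values.** We define a vector $V_\theta$, which will turn out to be $V^\star$. For each level $\ell\in[L]$ and block $i$, there are an *election state* $y_{\ell,i}$ and *hint states* $w_{\ell,i,j}$, $j\in[d]$. Their values are
$$V_\theta(y_{\ell,i})=1.026\,\sigma_\ell\mathbf 1\{i\in E_\ell\},\qquad V_\theta(w_{\ell,i,j})=0.5\,\sigma_\ell\mathbf 1\{j\in C_{p_{\ell,i}}\}.$$
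Each cell has a *ballot state* $x$ and *relay states* $z_j^+,z_j^-$, $j\in[d]$, with the following values.

| Status of the cell | $V_\theta(x)$ | $V_\theta(z_j^\pm)$ |
|---|---|---|
| elected at level $\ell$ | $\sigma_\ell$ | $1.012\,\sigma_\ell\mathbf 1\{j\in C_\ell\}$ |
| vetoes at level $\ell$ | $-0.07\,\sigma_\ell$ | $\pm0.19\,\sigma_\ell\mathbf 1\{j\notin C_\ell\}$ |

Together with the sink, these are at most $4m^2d$ states. The remaining states are copies of the sink.

**Rewards and transitions.** We specify each entry by its affine function $Q_V$. A *constant* entry gives that reward and moves to the sink. Unless specified otherwise, unused columns are the constant $1$, and unused rows are the constant $-1$ in the other columns. The sink uses one row and one column, with constant entry $0$.

At a hint state $w_{\ell,i,j}$, the rows are the pairs $\{i',i''\}\subset[m]$. In all $B$ columns, this row has entry
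$$\tfrac\gamma2\big(V(y_{\ell,i'})+V(y_{\ell,i''})\big)-0.51\,\sigma_\ell.$$
There is one exception: the *hidden entry* $(E_\ell,\beta_{\ell,i,j})$ is the constant $V_\theta(w_{\ell,i,j})$.

At the ballot state of cell $(i,t)$, the rows are $\ell\in[L+1]$. The entry in column $b\in[B]$ is $u_\ell(V)+\xi\mathbf 1\{b\ne1\}$, where
$$u_\ell(V)=\gamma\operatorname*{avg}_{j\in C_\ell}V(z_j^-)-0.00188\,\sigma_\ell,\qquad\xi=S^{-L-1}.$$
If $t=t_{\ell,i}$ and $i\notin E_\ell$ for some $\ell\le L$, the *hidden entry* $(\ell,\beta_{\ell,i})$ is instead the constant $-0.07\sigma_\ell$.

The next two lemmas complete and verify the construction.

**Lemma 5.** *The entries at election and relay states can be chosen independently of $\theta$ so that, for every $\theta$ and each such state $s$, the matrix $Q_{V_\theta}(s,\cdot,\cdot)$ has a strict saddle point of value $V_\theta(s)$.*

**Lemma 6.** *At every hint or ballot state $s$, the matrix $Q_{V_\theta}(s,\cdot,\cdot)$ has a strict saddle point of value $V_\theta(s)$. At a hint state of level $\ell$, its row is $E_\ell$.*

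By uniqueness of the value function, $V^\star=V_\theta$, and the game has a strict pure equilibrium. The equilibrium reveals every $E_\ell$. So does any $\varepsilon$-accurate value function, since $\varepsilon\le\sigma_L/S$.

### D.2 Separating the levels

A *level-$\ell$ query* is a query to a hint state of level $\ell$, or to row $\ell$ of a ballot state. These classes are disjoint. The level-$\ell$ part of $\theta$ affects only the answers to level-$\ell$ queries.

**Lemma 7.** *Draw $\theta$ uniformly. For every algorithm and every $\ell\in[L]$, the probability of identifying $E_\ell$ after at most $q$ level-$\ell$ queries is at most*
$$\frac{96q}{m^2B}+\frac{16}{m^2}.$$

### D.3 Establishing the lower bound

Take $q=m^2B/600$. For $m\ge10$, the bound in Lemma 7 is below $1/3$. An algorithm that succeeds with probability $2/3$ must therefore make more than $q$ level-$\ell$ queries with probability at least $1/3$.

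Summing over levels, the expected number of queries under the prior is at least $Lm^2B/1800$. Some fixed $\theta$ attains this bound. Finally,
$$m^2=\Theta\Big(\frac S{\log S}\Big),\qquad L=\Omega\Big(\frac{\min\{\sqrt S,\log(1/\varepsilon)\}}{\log S}\Big),\qquad B\ge\frac{A+B}2.$$
This proves Theorem 2. ∎

## E Auxiliary lemmas for Theorem 2

### E.1 Proof of Lemma 5

**A general construction.** Fix a state $s$. Partition the parameters into at most $S$ nonempty *types*, such that $V_\theta(s)$ has a single value $v_\alpha$ on type $\alpha$. A *witness* for an ordered pair $\alpha\ne\alpha'$ is a distribution $\pi$ on states such that
$$\gamma\pi^\top(V_\theta-V_{\theta'})>v_\alpha-v_{\alpha'}\qquad\text{for all }\theta\in\alpha,\ \theta'\in\alpha'. \tag{8}$$

Suppose every ordered pair has a witness. Index rows and columns by types, and make the diagonal entry $(\alpha,\alpha)$ the constant $v_\alpha$. Give entry $(\alpha,\alpha')$ the transition $\pi$ and a reward $r$ with
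$$\max_{\theta\in\alpha}\big(v_\alpha-\gamma\pi^\top V_\theta\big)<r<\min_{\theta'\in\alpha'}\big(v_{\alpha'}-\gamma\pi^\top V_{\theta'}\big).$$
Such a reward exists by (8), and $|r|\le3/S$. For $\theta\in\alpha$, all other entries of row $\alpha$ exceed $v_\alpha$ at $V_\theta$, and all other entries of column $\alpha$ are below it. It remains to find the witnesses.

**Four witnesses.** For a level $\ell$ and block $i$, the table gives lower bounds on the left side of (8). The last two lines use (7).

| | $\pi$ is uniform on | $\theta$ satisfies | $\theta'$ satisfies | Lower bound |
|---|---|---|---|---|
| W1 | $y_{\ell,i}$ | $i\in E_\ell$ | $i\notin E_\ell$ | $1.015\,\sigma_\ell$ |
| W2 | $y_{\ell,i'}$, $i'\ne i$ | $i\notin E_\ell$ | $i\in E_\ell$ | $\sigma_\ell/m$ |
| W3 | $w_{\ell,i,j}$, $j\in C_t$ | $p_{\ell,i}=t$ | $p_{\ell,i}\ne t$ | $0.198\,\sigma_\ell$ |
| W4 | $w_{\ell,i,j}$, $j\notin C_t$ | $p_{\ell,i}\ne t$ | $p_{\ell,i}=t$ | $0.198\,\sigma_\ell$ |

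**Relay states of cell $(i,t)$.** The types are the statuses of the cell. Given two distinct statuses, let $\ell\le L$ be the smaller of their levels. Write E for election at $\ell$, K for a veto at $\ell$, and N for a status at a later level.

Status E implies $p_{\ell,i}=0$, and K implies $p_{\ell,i}=t$. Status N implies $i\notin E_\ell$ and $p_{\ell,i}\ne t$, and its relay values have magnitude at most $1.012\sigma_\ell/S$. At any given relay state, at most one of E and K has a nonzero value. All ordered pairs are now covered as follows.

- For (E, K) and (E, N), the right side of (8) is at most $1.013\sigma_\ell$. Use W1.
- For (N, E), it is at most $1.012\sigma_\ell/S$. Use W2.
- For (K, E) and (K, N), it is at most $0.191\sigma_\ell$. Use W3.
- For (N, K), it is at most $0.191\sigma_\ell$. Use W4.

**The election state $y_{\ell,i}$.** The types are "$\rho(i)=\lambda$" for $\lambda\le\ell$, and "vetoed by $t$" for $t\in[m]$. The latter means $\rho(i)>\ell$ and $t_{\ell,i}=t$. Only the type $\rho(i)=\ell$ has a nonzero value.

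Suppose at least one type in the pair is $\rho(i)=\lambda$ with $\lambda<\ell$, and take the smallest such $\lambda$. Exactly one of the two types has $i\in E_\lambda$. Then W1 or W2 at level $\lambda$ is a witness, because $\sigma_\lambda/m>1.026\sigma_\ell$.

Among the remaining pairs, if the first type is "vetoed by $t$", the right side of (8) is nonpositive and W3 applies.

Finally, let the first type be $\rho(i)=\ell$ and the second be "vetoed by $t$". Use the states of cell $(i,t)$ and the distribution given by
$$\pi^\top V=\tfrac12V(x)+\tfrac12\operatorname*{avg}_{j\in C_\ell}V(z_j^+).$$
Under the second type, this equals $-0.035\sigma_\ell$. Under the first, the cell is either elected at $\ell$ or vetoes at some $\lambda<\ell$. If it is elected, the expression equals $1.006\sigma_\ell$. If it vetoes, (7) bounds it below by
$$\tfrac12(-0.07+0.4\cdot0.19)\sigma_\lambda=0.003\,\sigma_\lambda\ge1.006\,\sigma_\ell.$$
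Since $0.99\,(1.006+0.035)>1.026$, condition (8) holds. ∎

### E.2 Proof of Lemma 6

All entries below are evaluated at $V_\theta$.

**Hint states.** The ordinary entries of row $E_\ell$ equal $0.50574\sigma_\ell$. Every other row has negative entries, because $0.99\cdot1.026/2<0.51$. The hidden entry is $0$ or $0.5\sigma_\ell$, so it is a strict saddle point.

**Ballot states.** Note that $0.99\cdot1.012=1.00188$.

Suppose the cell is elected at level $\lambda\le L+1$. Then $u_\lambda=\sigma_\lambda$, and row $\lambda$ has no hidden entry. Its unique minimum is in column $1$. For $\ell<\lambda$, we have $u_\ell\le1.00188\sigma_\lambda-0.00188\sigma_\ell<0$. For $\ell>\lambda$, (7) gives $u_\ell\le0.6\cdot1.00188\sigma_\lambda<\sigma_\lambda$. Thus $(\lambda,1)$ is a strict saddle point of value $\sigma_\lambda$.

Suppose instead that the cell vetoes at level $\lambda$. Its only hidden entry is in row $\lambda$ and equals $-0.07\sigma_\lambda$. The other entries of that row are at least $-0.00188\sigma_\lambda$. In the column of the hidden entry,
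$$u_\ell+\xi\le\begin{cases}-0.00188\,\sigma_\ell+\xi,&\ell<\lambda,\\-0.99\cdot0.4\cdot0.19\,\sigma_\lambda+\xi,&\ell>\lambda.\end{cases}$$
Both bounds are below $-0.07\sigma_\lambda$, since $\xi\le\sigma_\lambda/S$ and $\sigma_\ell\ge S\sigma_\lambda$ for $\ell<\lambda$. The hidden entry is therefore a strict saddle point. ∎

### E.3 Proof of Lemma 7

Condition on the algorithm's randomness and on all levels other than $\ell$. Then $E_\ell$ is a uniform pair from at least $m/2$ available blocks, so it has at least $m^2/16$ possible values. Independently, the locations $(t_{\ell,i},\beta_{\ell,i})$ are independent across blocks. Each is uniform over at least $mB/4$ possibilities.

Consider a *reference oracle* that differs from the true one in two ways. It omits the hidden hint entries of level $\ell$, and it includes a hidden level-$\ell$ ballot entry in every block, elected or not. This oracle is independent of $E_\ell$ and of the columns $\beta_{\ell,i,j}$.

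Run the algorithm on the reference oracle, stopping before it exceeds $q$ level-$\ell$ queries. This run names $E_\ell$ with probability at most $16/m^2$. The true run, truncated in the same way, is identical unless one of two events occurs.

1. *The reference run queries the location of a hidden hint entry of level $\ell$.* Each query does so with probability at most $16/(m^2(B-1))$. The event therefore has probability at most $32q/(m^2B)$.

2. *The reference run finds the hidden level-$\ell$ ballot entry of a block in $E_\ell$.* At most $8q/(mB)$ blocks receive more than $mB/8$ level-$\ell$ ballot queries. Until a block passes this threshold, each query finds its still undiscovered entry with conditional probability at most $8/(mB)$. So at most $16q/(mB)$ entries are found in expectation. Given the run, each block belongs to $E_\ell$ with probability at most $4/m$. The event therefore has probability at most $64q/(m^2B)$.

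Adding the three probabilities proves the lemma. ∎
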